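# Worst-Case Mean-Squared Error of Regularized Least-Squares Estimation of Multichannel Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of $N$ input vectors in $\mathbb C^m$, subject to a common known Euclidean norm bound, from known linear mixtures in circular Gaussian noise. For block circulant mixtures, Beck, Eldar and Ben-Tal derived the linear minimax mean-squared error (MSE) estimator. They observed in simulations that it can outperform regularized least squares (RLS), which imposes the $N$ bounds directly. We determine how large this advantage can be.

For one channel, the worst-case MSE of RLS is at most 12 times that of the minimax estimator, in every dimension. For $N\ge2$, the supremum of the ratio has order $m+N$ over the direct and symmetric models, and order $mN$ over block circulant models. For fixed $N$ and $m\to\infty$ we find the leading constants exactly. In the block circulant case the constant solves an extremal problem for the discrete Fourier transform: the supremum is asymptotic to $mN/32$ for even $N$, and to $mN/36$ for odd multiples of 3. The extremal examples are ill-conditioned and have nearly tight norm bounds. They also show that replacing one aggregate norm constraint by $N$ sharper, correct constraints can multiply the MSE by a factor of order $mN$.

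## 1 Introduction

When several signals are recovered from noisy mixtures, a bound on the energy of each signal is often available. The usual way to exploit such bounds is to minimize the data error subject to them. This gives the regularized least-squares (RLS) estimator, which in Gaussian noise is the maximum likelihood estimator.

A second approach is to minimize the worst-case mean-squared error (MSE) over linear estimators. It was developed for one channel in [2], and for $N$ channels with block circulant structure by Beck, Eldar and Ben-Tal [1]. The key lemma of [1] shows that, in the linear problem, the $N$ constraints $\|x_k\|\le L$ may be replaced by the single constraint $\|x\|^2\le NL^2$. For a known model matrix, the resulting estimator is a multiple of the least-squares (LS) estimator. In the two-channel simulations of [1, Section 6.1] this simple rule often outperformed RLS. The authors found this surprising, and attributed it to norm bounds that are not tight.

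In this paper we ask how far this advantage can go. We study the ratio of the worst-case MSE of RLS to that of the estimator of [1], and maximize it over all models with a given structure. For inputs of length $m$, known $L$ and circular Gaussian noise, the results are as follows.

| Model | Order of the largest ratio | Asymptotics for fixed $N$, $m\to\infty$ |
|---|---|---|
| One channel | at most 12 | bounded |
| Direct or symmetric, $N\ge2$ | $m+N$ | $m(N-1)/(8N)$ |
| Block circulant, $N\ge2$ | $mN$ | $m\gamma_{BC}(N)/8$ |
| Unstructured, $N\ge2$ | $mN$ | $m(N-1)/8$ |

Here $\gamma_{BC}(N)$ is a Fourier-analytic constant. It equals $N/4$ for even $N$ and is at most $2N/9$ for odd $N$. The table remains valid if RLS is compared with LS, which ignores the constraints altogether.

The first row applies to the aggregate constraint $\|x\|^2\le NL^2$. Thus the two constraint sets that are interchangeable in [1] can give RLS errors that differ by a factor proportional to the dimension. This large loss requires nearly *tight* bounds. In a block circulant model with a fixed relative slack in every bound, the MSE of RLS exceeds that of LS by a factor of at most $O(\log N)$.

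Constrained LS has been studied mainly when the data error and the estimation error are measured in the same norm. A correct convex constraint then never does worse than no constraint. It can still be far from minimax, as shown by Zhang [3] and Chatterjee [4]. Al-Ghattas [5] showed that, at large noise levels, shrinking the constraint set can increase the risk. For a single coordinate, Lee [6] showed that tree order restrictions can do worse than no restrictions. Our examples adapt two mechanisms from this literature: many constraints pushing one shared parameter, as in [6], and high-dimensional noise displacing the estimate along a curved boundary, as in [3]. To our knowledge, the upper bounds for one channel and for the symmetric model, the exact constants, and the matching multichannel examples are new.

Section 2 formulates the problem and states the main theorem. Section 3 collects the tools. In Section 4 we describe the structure of the RLS error and derive upper bounds for all $m$ and $N$. Section 5 proves the sharp upper bound for long inputs. The examples attaining these bounds are constructed in Section 6.

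## 2 Problem Formulation

We write $\langle a,b\rangle=a^*b$, $\|a\|$ for the Euclidean norm, $\|a\|_W^2=a^*Wa$, and $\|R\|_F$ for the Frobenius norm. Channels are indexed by $0,\dots,N-1$. For $v\in(\mathbb C^m)^N$ and a set $A$ of channels, $v_A$ is the restriction of $v$ to $A$. With $\chi_j(k)=e^{2\pi ijk/N}$, the unitary discrete Fourier transform of $u\in\mathbb C^N$ is $\hat u_j=N^{-1/2}\sum_ku_k\overline{\chi_j(k)}$. Logarithms are natural.

We observe $y=Hx+\omega$. The matrix $H$ is known and has full column rank, and $\omega$ is zero-mean circular complex Gaussian with covariance $C\succ0$. By scaling we take $L=1$, so that
$$x\in\mathcal K=\{(x_0,\dots,x_{N-1}):\ x_k\in\mathbb C^m,\ \|x_k\|\le1\}.$$
The LS estimator is $z=x+w$, where $w$ has covariance
$$Q=(H^*C^{-1}H)^{-1}.$$
Its MSE is $B=\operatorname{Tr}Q$. The RLS estimator is
$$\hat x=\operatorname*{argmin}_{x'\in\mathcal K}\|y-Hx'\|_{C^{-1}}=\operatorname*{argmin}_{x'\in\mathcal K}\|z-x'\|_{Q^{-1}},\tag{1}$$
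and its error is $e=\hat x-x$. The shrunken estimator $Nz/(N+B)$ has worst-case MSE $NB/(N+B)$ on $\mathcal K$. For block circulant $H$ and $C$, it is the linear minimax estimator [1, Theorem 5.1].

These quantities depend on the model only through $Q$. We consider three classes.

- In the *unstructured model* (U), $Q\succ0$ is arbitrary.
- In the *block circulant model* (BC), called the general model in [1], $H$ and $C$ are invariant under cyclic shifts of the channels, and hence so is $Q$.
- In the *symmetric model* (S), the same holds for all permutations of the channels.

Every $Q\succ0$ with the stated invariance arises from $H=Q^{-1/2}$ and $C=I$. The *direct model* of [1] is the symmetric model with block diagonal $H$. It yields the same matrices $Q$ as the symmetric model, by taking $H=I$ and $C=Q$.

For each class define
$$\Gamma(N,m)=\sup_{Q}\ \frac{\sup_{x\in\mathcal K}E\|e\|^2}{NB/(N+B)} .$$
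Since $\|e\|^2\le4N$,
$$\frac{E\|e\|^2}{B}\le\frac{E\|e\|^2}{NB/(N+B)}\le\frac{E\|e\|^2}{B}+4.\tag{2}$$
It therefore suffices to study $E\|e\|^2/B$, and all our bounds are proved for this ratio.

**Theorem 2.1 (Largest Advantage over RLS)** *There are absolute constants $c_1,c_2>0$ for which the following hold.*

1. *$\Gamma(1,m)\le12$ for every $m$.*
2. *For all $N\ge2$ and $m\ge1$,*
$$c_1(m+N)\le\Gamma_S(N,m)\le c_2(m+N),$$
$$c_1mN\le\Gamma_{BC}(N,m)\le\Gamma_U(N,m)\le mN+4.$$
3. *For each class and each fixed $N\ge2$, $\ \lim_{m\to\infty}\Gamma(N,m)/m=\gamma/8$, where*
$$\gamma_S=\frac{N-1}N,\qquad\gamma_{BC}=\max_{0\ne u\in\mathbb C^N}n_0(u)\frac{\|\hat u\|_2^2}{\|\hat u\|_1^2},\qquad\gamma_U=N-1,\tag{3}$$
*and $n_0(u)$ is the number of zero entries of $u$.*

## 3 An Uncertainty Constant and Gaussian Maxima

### 3.1 The Constant $\gamma$

For long inputs, the worst error is generated by channels whose constraints are active, but it appears in the other channels. The constant $\gamma$ measures how much room the symmetry leaves for such a transfer.

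**Lemma 3.1** *Let $N\ge2$.*

1. *For each class, the constant in (3) is the maximum of $n_0(u)\|u\|^2/\operatorname{Tr}\Sigma$ over $0\ne u\in\mathbb C^N$ and $N\times N$ matrices $\Sigma\succeq uu^*$ having the invariance of the class.*
2. *If $N$ is even, then $\gamma_{BC}=N/4$. If $N$ is odd, then $\gamma_{BC}\le2N/9$, with equality when $3$ divides $N$.*

Proof: See Appendix A. □

We need a version for block vectors that are only approximately zero on a set of channels.

**Lemma 3.2** *Fix $N\ge2$, a class, and $\delta>0$. There is a constant $K_\delta$, independent of $m$, such that for every $Q$ in the class, every $v$ and every set $A$ of channels,*
$$|A|\,\|v\|^2\le(\gamma+\delta)B\|v\|_{Q^{-1}}^2+K_\delta\|v_A\|^2 .$$

Proof: The pairs $(\Sigma,u)$ with $\Sigma$ invariant, $\operatorname{Tr}\Sigma=1$ and $uu^*\preceq\Sigma$ form a compact set, on which $|A|\|u\|^2\le N$. By Lemma 3.1, the closed subset where $|A|\|u\|^2\ge\gamma+\delta$ contains no point with $u_A=0$. Hence $\|u_A\|$ is bounded away from zero there. By homogeneity, there is a $K_\delta$ such that
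$$|A|\|u\|^2\le(\gamma+\delta)\operatorname{Tr}\Sigma+K_\delta\|u_A\|^2$$
for all $A$ and all invariant $\Sigma\succeq uu^*$.

Now $vv^*\preceq\|v\|^2_{Q^{-1}}Q$. For each $l\le m$, restrict this inequality to the $l$th coordinates of the $N$ channels. Apply the last display and sum over $l$. □

### 3.2 Gaussian Maxima

**Lemma 3.3**

1. *If $Y$ is a zero-mean circular Gaussian vector with $E\|Y\|^2\le b$, then $E\exp(\|Y\|^2/(2b))\le2$. For $n$ such vectors, with any dependence, $E\max_i\|Y_i\|^2\le2b\log(2n)$.*
2. *Let $g:\mathbb R^N\to\mathbb C^d$ be a polynomial map of degree at most $\Delta$, where $\Delta\ge1$, and let $\xi\sim\mathcal{CN}(0,I)$. Put $\eta=\sup_\lambda|\langle g(\lambda),\xi\rangle|/\|g(\lambda)\|$, with $0/0=0$. Then $E\eta^2\le\exp(2N)\lceil\log(2\Delta)\rceil$.*

Proof: See Appendix B. □

## 4 Upper Bounds on the MSE of RLS

### 4.1 The Structure of the Error

Let $h=z-\hat x=w-e$. Problem (1) is convex and strictly feasible. Hence there are multipliers $\lambda_k\ge0$ such that, with $\Lambda=\operatorname{diag}(\lambda_0I,\dots,\lambda_{N-1}I)$,
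$$h=Q\Lambda\hat x,\qquad\|\hat x_k\|=1\ge\|x_k\|\ \text{ whenever }\lambda_k>0.\tag{4}$$
Expanding $\|x_k\|^2=\|\hat x_k-e_k\|^2$ gives
$$\lambda_k\operatorname{Re}\langle\hat x_k,e_k\rangle\ge\lambda_k\|e_k\|^2/2.\tag{5}$$
Since projections onto convex sets are nonexpansive,
$$\|e\|_{Q^{-1}}\le\|w\|_{Q^{-1}}.\tag{6}$$

For a set $A$ of channels let
$$V_A=\{v:\ v_k\in\mathbb Cx_k\text{ for all }k\notin A\}.$$
Its dimension is at most $m|A|+N$. Let $w^A$ be the projection of $w$ onto $QV_A$ in the norm $\|\cdot\|_{Q^{-1}}$, and put
$$r^A=w-w^A,\qquad X_A=\|w^A\|^2_{Q^{-1}}.$$
The residual $r^A$ is orthogonal to $V_A$ in the Euclidean inner product. Thus $r_k^A=0$ for $k\in A$, and $\langle x_k,r^A_k\rangle=0$ for every $k$. For a fixed $A$, the covariance of $r^A$ is at most $Q$, and $X_A$ is a sum of $\dim V_A$ independent exponential variables of mean one.

The next lemma is the key to the bounds of this section. It shows that a channel needs to be charged for all its $m$ noise coordinates only when its own error is small.

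**Lemma 4.1** *For every realization of the noise there is a set $A$ such that*
$$\|h\|_{Q^{-1}}^2\le X_A,\qquad\|e_k\|\le2\max_{A'}\|r_k^{A'}\|\quad\text{for all }k\in A.$$

Proof: For any set $A$, (4) and (5) give
$$\begin{aligned}\|h\|^2_{Q^{-1}}&=\operatorname{Re}\langle\Lambda\hat x,w^A\rangle+\sum_k\lambda_k\operatorname{Re}\langle\hat x_k,r^A_k-e_k\rangle\\&\le\|h\|_{Q^{-1}}X_A^{1/2}+\sum_k\lambda_k\|e_k\|\big(\|r_k^A\|-\|e_k\|/2\big),\end{aligned}$$
where we used $\langle\hat x_k,r_k^A\rangle=\langle e_k,r_k^A\rangle$.

Start with $A=\emptyset$. As long as some $k\notin A$ satisfies $\|e_k\|<2\|r_k^A\|$, add one such $k$ to $A$. Every added channel satisfies the second assertion. When the process stops, every term of the last sum is nonpositive, which gives the first assertion. □

### 4.2 Bounds for All Dimensions

**Theorem 4.1** *For every $x\in\mathcal K$:*

1. *In every model, $E\|e\|^2\le mN\lambda_{\max}(Q)\le mNB$.*
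2. *If $N=1$, then $E\|e\|^2\le8B$.*
3. *In the symmetric model with $N\ge2$, $\ E\|e\|^2\le81(m+N)B$.*
4. *In the block circulant model with $N\ge2$, if all $\|x_k\|\le1-\delta$ for some $\delta>0$, then $E\|e\|^2\le(1+8\delta^{-2}\log(2N))B$.*

Proof: Part 1 follows from (6) and $E\|w\|_{Q^{-1}}^2=mN$.

For part 2, note that $r^{\{0\}}=0$. Lemma 4.1 therefore shows that either $\|e\|\le2\|r^\emptyset\|$ or $\|e\|\le\|w\|+(BX_\emptyset)^{1/2}$. Since $EX_\emptyset\le1$, each of these two bounds has second moment at most $4B$.

For part 3, put
$$\rho=\max_{A,k}\|r_k^A\|^2,\qquad X=\max_{A\neq\emptyset}X_A/|A|.$$
Each diagonal block of $Q$ has trace $B/N$, so Lemma 3.3 gives
$$E\rho\le(2B/N)\log(2N2^N)\le3B.$$
By Jensen's inequality, $E\exp(X_A/(2|A|))\le2^{\dim V_A/|A|}\le2^{m+N}$. Summing over $A$ gives $E\exp(X/2)\le2^{m+2N}$, and so $EX\le3(m+N)$.

Write $h_k=\bar h+h_k^\perp$, where $\bar h$ is the average over the channels. The matrix $Q$ preserves this decomposition. On the zero-sum part, each of its eigenvalues has multiplicity at least $N-1$, and so is at most $B/(N-1)\le2B/N$.

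Take $A$ from Lemma 4.1. If $A=\emptyset$, then $\|h\|^2\le BX_\emptyset$. Otherwise
$$\|h^\perp\|^2\le(2B/N)|A|X\le2BX,$$
and some $k\in A$ has $\|h_k^\perp\|^2\le2BX/N$. For this $k$, the identity $\bar h=w_k-e_k-h_k^\perp$ gives
$$N\|\bar h\|^2\le3N\|w\|^2+12N\rho+6BX .$$
In both cases,
$$\|h\|^2\le BX_\emptyset+3N\|w\|^2+12N\rho+8BX.$$
The expectation of the right side is at most $64(m+N)B$. Part 3 follows from $e=w-h$.

For part 4, observe that $e=w$ when $z\in\mathcal K$. Put $t=\delta^2N/(2B)$. By Lemma 3.3 and Markov's inequality, $P(z\notin\mathcal K)\le2N\exp(-t)$. Hence
$$E\|e\|^2/B\le1+8\delta^{-2}\,t\min\{1,2N\exp(-t)\}\le1+8\delta^{-2}\log(2N).\qquad\square$$

Together with (2), this proves the upper bounds in parts 1 and 2 of Theorem 2.1.

**Remark:** Part 1 also shows that $E\|e\|^2/B$ is at most the condition number of $Q$. Any example with a large ratio must therefore be ill-conditioned.

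## 5 The Sharp Bound for Long Inputs

**Theorem 5.1** *Fix $N\ge2$ and a class. As $m\to\infty$, uniformly over $Q$ in the class and $x\in\mathcal K$,*
$$E\|e\|^2\le(\gamma/8+o(1))\,mB.$$

Proof: The proof has three parts. We first split the error into filtered noise and a bias, and show that the filtered noise is negligible. We then bound the bias in terms of the number of large multipliers. Finally we apply Lemma 3.2. Implied constants depend only on $N$, and in the last part also on $\delta$.

*Splitting the error.* Put
$$\xi=Q^{-1/2}w,\quad\tilde x=Q^{-1/2}x,\quad S=Q^{1/2}\Lambda Q^{1/2},\quad D=(I+S)^{-1}.$$
By (4), $Q^{-1/2}\hat x=D(\tilde x+\xi)$. Thus
$$e=Q^{1/2}(a-b),\qquad a=D\xi,\quad b=DS\tilde x.$$
We have $\|a\|\le\|\xi\|$, and then $\|b\|\le2\|\xi\|$ by (6). Also $\hat x^*\Lambda\hat x\ge x^*\Lambda x$ by (4). Since $S-DSD=DS(2I+S)SD$, this last inequality reads
$$2\|b\|^2+b^*Sb\le a^*Sa+2\operatorname{Re}\langle Db,\xi\rangle.\tag{7}$$

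Let $q_i$ and $f_i$ be the eigenvalues and orthonormal eigenvectors of $Q$. As functions of $(\lambda_0,\dots,\lambda_{N-1})$, the vectors
$$\det(I+S)^2\,Db\qquad\text{and}\qquad\det(I+S)\,Df_i$$
are polynomial maps of degree at most $2mN$. Let $\eta_0$ and $\eta_i$ be their suprema from Lemma 3.3, and put $Y=\sum_iq_i\eta_i^2/B$. Then $E\eta_0^2$ and $EY$ are $O(\log m)$. Since $\|D\|\le1$,
$$|\langle Db,\xi\rangle|\le2\eta_0\|\xi\|,\qquad\|Q^{1/2}a\|^2=\sum_iq_i|\langle Df_i,\xi\rangle|^2\le BY.\tag{8}$$
These inequalities hold regardless of how the multipliers depend on the noise.

*Bounding the bias.* Let
$$A=\{k:\lambda_k>m^{1/4}/B\}.$$
For any set $A'$, let $\Pi_{A'}$ be the orthogonal projection onto the image under $Q^{1/2}$ of the vectors supported on $A'$. Its rank is $m|A'|$.

The channels in $A$ contribute to $Sa$ a vector in the range of $\Pi_A$. By (8), the other channels contribute a vector of norm at most
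$$\sqrt B\cdot(m^{1/4}/B)\cdot\sqrt{BY}=m^{1/4}\sqrt Y.$$
Using $Sa=\xi-a$, we obtain
$$\begin{aligned}a^*Sa&=\operatorname{Re}\langle\Pi_Aa,\Pi_A(\xi-a)\rangle+\operatorname{Re}\langle a,(I-\Pi_A)Sa\rangle\\&\le\tfrac14\|\Pi_A\xi\|^2+m^{1/4}\sqrt Y\,\|\xi\|.\end{aligned}$$
Substituting this and (8) into (7) gives
$$2\|b\|^2+b^*Sb\le m|A|/4+Z,\tag{9}$$
where
$$Z=\tfrac14\sum_{A'}\Big|\|\Pi_{A'}\xi\|^2-m|A'|\Big|+\big(m^{1/4}\sqrt Y+4\eta_0\big)\|\xi\|.$$
Each of the $2^N$ terms of the sum has mean at most $\sqrt{mN}$. By the Cauchy–Schwarz inequality, $EZ=O(m^{3/4}\sqrt{\log m})=o(m)$.

*Returning to the Euclidean norm.* Put $v=Q^{1/2}b$. Since $b^*Sb=\sum_k\lambda_k\|v_k\|^2$, (9) yields
$$\|v\|_{Q^{-1}}^2\le m|A|/8+Z/2,\qquad\|v_A\|^2\le Bm^{-1/4}(mN/4+Z).$$
If $A=\emptyset$, then $\|v\|^2\le BZ/2$. Otherwise Lemma 3.2 gives, for any $\delta>0$,
$$\|v\|^2/B\le(\gamma+\delta)(m/8+Z/2)+K_\delta m^{-1/4}(mN/4+Z).$$
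Hence $E\|v\|^2\le((\gamma+\delta)/8+o(1))mB$. By (8), $E\|e+v\|^2=O(B\log m)$. Since $\delta$ is arbitrary, the theorem follows. □

## 6 Examples

We now prove the lower bounds in Theorem 2.1. Both examples have $C=I$ and $H=M_\varepsilon^{-1}$, where $M_\varepsilon$ is invertible and $\varepsilon\to0$ with $m$ and $N$ fixed. The input $x$ also depends on $\varepsilon$.

Denote the white noise by $\xi$. Then $B=\|M_\varepsilon\|_F^2$ and $e=M_\varepsilon\hat\zeta_\varepsilon$, where $\hat\zeta_\varepsilon$ is the Euclidean projection of $\xi$ onto
$$\mathcal K_\varepsilon=\{\zeta:\ x+M_\varepsilon\zeta\in\mathcal K\}.$$
We use the following standard fact.

**Lemma 6.1** *Let $\mathcal K_0$ be closed and convex. Suppose that every cluster point, as $\varepsilon\to0$, of points of $\mathcal K_\varepsilon$ lies in $\mathcal K_0$. Suppose also that every point in a dense subset of $\mathcal K_0$ is a limit of points of $\mathcal K_\varepsilon$. Then $\hat\zeta_\varepsilon$ converges to the projection of $\xi$ onto $\mathcal K_0$.*

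Proof: Since $0\in\mathcal K_\varepsilon$, we have $\|\hat\zeta_\varepsilon\|\le\|\xi\|$. Any cluster point lies in $\mathcal K_0$ and is at least as close to $\xi$ as every point of the dense subset. It is therefore the projection. □

Below, $O(\varepsilon)$ terms are uniform for $\zeta$ in bounded sets.

### 6.1 Many Channels

In this example all $N$ constraints push one weakly observed common component in the same direction. Scalar inputs suffice, and every bound is exactly tight.

**Theorem 6.1** *For all $N\ge2$ and $m\ge1$, the supremum of $E\|e\|^2/B$ over the symmetric model is at least $c_3N$, where $c_3>0$ is absolute.*

Proof: Use orthogonal coordinates $\zeta=(g,t,s)$. The first coordinates of the $N$ channels are split into a constant part, with coefficient $g\in\mathbb C$, and a zero-sum part $t\in\mathbb C^N$. The remaining coordinates form $s\in(\mathbb C^{m-1})^N$. For a constant $c>0$ to be chosen, set
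$$(M_\varepsilon\zeta)_k=(\varepsilon^2g+\varepsilon^3t_k,\ \varepsilon^3s_k),\qquad x_k=\big((-1)^ki\sqrt{1-c^2\varepsilon^2}-c\varepsilon,\ 0\big).$$
This is a symmetric model, and $\|x_k\|=1$. The $k$th constraint becomes
$$(-1)^k\big(\operatorname{Im}t_k+\varepsilon^{-1}\operatorname{Im}g\big)\le c\operatorname{Re}g+O(\varepsilon).$$
Both signs occur, so $\varepsilon^{-1}\operatorname{Im}g$ stays bounded along bounded feasible families. Every cluster point therefore lies in
$$\mathcal K_0=\{\operatorname{Im}g=0,\ \ \exists\mu\in\mathbb R:\ (-1)^k(\operatorname{Im}t_k-\mu)\le c\operatorname{Re}g\ \text{ for all }k\}.$$
Conversely, points of $\mathcal K_0$ with strict inequalities are dense, and they are approached by taking $\operatorname{Im}g=-\varepsilon\mu$. So Lemma 6.1 applies.

Let $\hat\tau$ be the value of $\operatorname{Re}g$ at the projection onto $\mathcal K_0$. We have $B=N\varepsilon^4+O(\varepsilon^6)$ and $\|M_\varepsilon\zeta\|^2\ge N\varepsilon^4|g|^2$. Fatou's lemma gives
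$$\liminf_{\varepsilon\to0}E\|e\|^2/B\ge E\hat\tau^2.$$

The constraints on $t$ are invariant under adding a constant vector. Hence $\hat\tau$, together with some $\hat\mu$, minimizes
$$(\tau-\theta)^2+\sum_k\big((-1)^k(\beta_k-\mu)-c\tau\big)_+^2 .$$
Here $\theta$ is the real part of the $g$ component of $\xi$, and $\beta_k$ is the imaginary part of the first coordinate of $\xi_k$. These variables are independent $\mathcal N(0,1/2)$. Differentiating in $\tau$ and pairing consecutive channels gives
$$\hat\tau-\theta\ge c\sum_{l=0}^{n-1}(\beta_{2l}-\beta_{2l+1}-2c\hat\tau)_+,\qquad n=\lfloor N/2\rfloor.\tag{10}$$

Put $W=\sum_l(\beta_{2l}-\beta_{2l+1}-1)_+$. Then $EW=n\kappa$ for an absolute $\kappa>0$, and $EW^2\le n^2$. The Paley–Zygmund inequality gives $P(W\ge n\kappa/2)\ge\kappa^2/4$.

Choose $\tau_1=\sqrt{n\kappa}/2$ and $c=1/(2\tau_1)$. If $\theta\ge0$ and $\hat\tau<\tau_1$, then (10) gives $W<2\tau_1^2=n\kappa/2$. Therefore $P(\hat\tau\ge\tau_1)\ge\kappa^2/8$, and $E\hat\tau^2\ge n\kappa^3/32$. □

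### 6.2 Long Inputs

In the second example, noise in many well-observed coordinates inflates the norms of the channels in a set $A$. RLS restores feasibility by moving in a direction that changes these channels very little and changes the others by much more.

Fix an invertible $N\times N$ matrix $R$, a nonempty set $A$ of channels, and a unit vector $f\in\mathbb C^N$. Let
$$F=\{j:\hat f_j\ne0\},\qquad\mathcal E=\{g\in\mathbb C^N:(Rg)_A=0\}.$$
Assume that the projection of $f$ onto $\mathcal E$ is $\alpha\varphi$, with $\alpha>0$ and $\|\varphi\|=1$. Define
$$G=|A|\,\|R\varphi\|^2/\|R\|_F^2 .$$

**Theorem 6.2** *If $\nu=m-|F|-1\ge1$, there is a family of models and inputs over which*
$$\sup E\|e\|^2/B\ge G\nu/8000.$$
*For fixed $R,A,f$ and $m\to\infty$, the supremum is at least $(G/8-o(1))m$. The models are block circulant if $R$ is circulant, and symmetric if $R=I$ and $f$ is constant.*

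Proof: Define $P:\mathbb C^N\to(\mathbb C^F)^N$ by $(Pg)_k=(\hat g_j\chi_j(k))_{j\in F}$. This map commutes with cyclic shifts, and with all permutations when $F=\{0\}$. It satisfies $\langle(Pf)_k,(Pg)_k\rangle=\langle f,g\rangle$ for every $k$.

Write $\zeta_k=(s_k,g_k,t_k)\in\mathbb C^F\times\mathbb C\times\mathbb C^\nu$. For $c>0$ set
$$(M_\varepsilon\zeta)_k=\big(c\varepsilon^4(Pg)_k+\varepsilon^5s_k,\ \ \varepsilon(Rg)_k,\ \ \varepsilon^2t_k\big).$$
This map is invertible and has the claimed symmetries. For $k\in A$ take $x_k=(-(Pf)_k,0,0)$, which is a unit vector. For $k\notin A$ take the same expression multiplied by $1-\sqrt\varepsilon$.

On bounded sets, the constraints outside $A$ hold for small $\varepsilon$. For $k\in A$, dividing the constraint by $\varepsilon^4$ gives
$$\varepsilon^{-2}|(Rg)_k|^2+\|t_k\|^2\le2c\operatorname{Re}\langle f,g\rangle+O(\varepsilon).$$
All cluster points thus lie in
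$$\mathcal K_0=\{g\in\mathcal E,\ \ \|t_k\|^2\le2c\alpha\operatorname{Re}\langle\varphi,g\rangle\ \text{ for }k\in A\}.$$
Points with strict inequalities are dense in $\mathcal K_0$ and belong to $\mathcal K_\varepsilon$ for small $\varepsilon$. So Lemma 6.1 applies.

Let $\xi^g$ and $\xi^t_k$ be the components of the noise, and put $\theta=\operatorname{Re}\langle\varphi,\xi^g\rangle$. The projection of $\xi$ onto $\mathcal K_0$ has $g$ component $\hat\tau\varphi+g'$. Here $g'$ is the projection of $\xi^g$ onto the real subspace $\{g\in\mathcal E:\operatorname{Re}\langle\varphi,g\rangle=0\}$, and $\hat\tau\ge0$ minimizes the strictly convex function
$$\psi(\tau)=(\tau-\theta)^2+\sum_{k\in A}\big(\|\xi_k^t\|-\sqrt{2c\alpha\tau}\big)_+^2 .$$
The vector $g'$ has mean zero and is independent of $\hat\tau$. Since $B=\varepsilon^2\|R\|_F^2+O(\varepsilon^4)$, Fatou's lemma gives
$$\liminf_{\varepsilon\to0}E\|e\|^2/B\ge G\,E\hat\tau^2/|A|.\tag{11}$$

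Given $\tau_1>0$, choose $c$ so that $2c\alpha\tau_1=\nu/4$. Then $\hat\tau\ge\tau_1$ exactly when $\psi'(\tau_1)\le0$, that is, when
$$4\tau_1(\tau_1-\theta)\le\sqrt\nu\,W,\qquad W=\sum_{k\in A}\big(\|\xi_k^t\|-\sqrt\nu/2\big)_+.\tag{12}$$

As $\nu\to\infty$, $W/\sqrt\nu\to|A|/2$ in probability. For $\tau_1^2=(1-\delta)|A|\nu/8$ with $0<\delta<1$, (12) therefore holds with probability tending to one. By (11), this proves the asymptotic bound.

For any $\nu\ge1$, Hölder's inequality gives
$$E\|\xi_k^t\|\ge(E\|\xi_k^t\|^2)^{3/2}(E\|\xi_k^t\|^4)^{-1/2}=\nu/\sqrt{\nu+1}\ge\sqrt{\nu/2}.$$
Hence $EW\ge|A|\sqrt\nu/5$, while $EW^2\le|A|^2\nu$. By the Paley–Zygmund inequality, $W\ge|A|\sqrt\nu/10$ with probability at least $1/100$. Independently, $\theta\ge0$ with probability $1/2$. On both events (12) holds with $\tau_1^2=|A|\nu/40$. Thus $E\hat\tau^2\ge|A|\nu/8000$. □

### 6.3 Completion of the Proof of Theorem 2.1

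It remains to choose $R$, $A$ and $f$. Let $f_0$ be the constant unit vector.

*Symmetric model.* Take $R=I$, $A=\{1,\dots,N-1\}$ and $f=f_0$. Then $\varphi=(1,0,\dots,0)$ and $G=(N-1)/N=\gamma_S$. This gives the lower bound in part 3. It also gives $\Gamma_S\ge(m-2)/16000$ for $m\ge3$. Combined with Theorem 6.1, this proves $\Gamma_S\ge c_1(m+N)$.

*Unstructured model.* Keep $A$ and $f$, and take $R=\operatorname{diag}(1,\delta,\dots,\delta)$. As $\delta\to0$, $G\to N-1=\gamma_U$.

*Block circulant model.* Let $u\neq0$ have a nonempty zero set $A$. Let $R$ be the circulant matrix with eigenvalue $(|\hat u_j|+\delta)^{1/2}$ on $\chi_j$. Then
$$R^{-1}u\in\mathcal E,\qquad\|R^{-1}u\|^2\le\|\hat u\|_1,\qquad\|R\|_F^2=\|\hat u\|_1+N\delta.$$
The choice $f=\varphi=R^{-1}u/\|R^{-1}u\|$ gives
$$\liminf_{\delta\to0}G\ge n_0(u)\|\hat u\|_2^2/\|\hat u\|_1^2.$$
Maximizing over $u$ and using Theorem 5.1 completes part 3.

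For a bound uniform in $N$, use the same $R$ with $f=f_0$, so that $|F|=1$. Let $u$ be the cyclic autocorrelation of the indicator of $\ell=\lceil N/4\rceil$ consecutive points. Then $\hat u\ge0$, and
$$\hat u_0/\|\hat u\|_1=\ell/N\ge1/4,\qquad|A|=N-2\ell+1\ge N/4.$$
Moreover,
$$\|R\varphi\|\ge|\langle f_0,R\varphi\rangle|=(\hat u_0+\delta)^{1/2}\alpha\ge(\hat u_0+\delta)^{1/2}\frac{|\langle f_0,R^{-1}u\rangle|}{\|R^{-1}u\|}\ge\frac{\hat u_0}{\|\hat u\|_1^{1/2}}.$$
Thus $\liminf_{\delta\to0}G\ge N/64$, and Theorem 6.2 gives $\Gamma_{BC}\ge c_1mN$ for $m\ge3$. Theorem 6.1 covers $m\le2$. This completes part 2. □

**Corollary 6.1 (One Constraint versus $N$ Constraints)** *Let $\check x$ be the LS estimator subject only to $\|x\|^2\le N$. In every model, $E\|\check x-x\|^2\le8B$ for all $x\in\mathcal K$. For all $N\ge2$ and $m\ge1$, there are a block circulant model with white noise and an $x\in\mathcal K$ such that*
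$$E\|\hat x-x\|^2\ge c_4\,mN\sup_{x'\in\mathcal K}E_{x'}\|\check x-x'\|^2,$$
*where $c_4>0$ is absolute.*

Proof: The first claim is part 2 of Theorem 4.1, applied after rescaling to one channel of length $mN$. The second follows from it and the lower bounds just proved for $E\|e\|^2/B$. □

## A Proof of Lemma 3.1

*Part 1.* In the unstructured class, $\operatorname{Tr}\Sigma\ge\|u\|^2$ and $n_0(u)\le N-1$, and both equalities can hold together.

A circulant $\Sigma$ with eigenvalues $q_j\ge0$ dominates $uu^*$ exactly when $\sum_j|\hat u_j|^2/q_j\le1$, with $0/0=0$. By the Cauchy–Schwarz inequality, the least possible trace is $\|\hat u\|_1^2$. It is attained at $q_j=|\hat u_j|\,\|\hat u\|_1$.

In the symmetric class, let $\|u\|=1$ and $a=n_0(u)\ge1$. We must show that $\operatorname{Tr}\Sigma\ge aN/(N-1)$. If $a=N-1$, this follows from $\operatorname{Tr}\Sigma/N=\Sigma_{kk}\ge1$, and $\Sigma=I$ gives equality.

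Suppose $a\le N-2$, and let $\sigma$ be the squared norm of the zero-sum part of $u$. Since $u$ has $N-a$ nonzero entries, $\sigma\ge a/N$. The matrix $\Sigma$ has one eigenvalue on the constants and another, of multiplicity $N-1$, on their orthogonal complement. The Cauchy–Schwarz inequality gives
$$(\operatorname{Tr}\Sigma)^{1/2}\ge\sqrt{1-\sigma}+\sqrt{(N-1)\sigma}.$$
The right side is concave in $\sigma$, so it suffices to check the endpoints of $[a/N,1]$. At $\sigma=1$ its square is $N-1\ge aN/(N-1)$. At $\sigma=a/N$ its square is
$$\frac aN\Big(\sqrt{\tfrac{N-a}{a}}+\sqrt{N-1}\Big)^2\ge\frac aN\Big(\tfrac1{\sqrt{N-1}}+\sqrt{N-1}\Big)^2=\frac{aN}{N-1}.$$

*Part 2.* Normalize $u=\sum_jc_j\chi_j$ so that $\sum_j|c_j|=1$. Put $\beta=\sum_j|c_j|^2$ and $\pi_0=n_0(u)/N$, so that $\gamma_{BC}/N$ is the maximum of $\pi_0\beta$.

Since $|u_k|\le1$, Parseval's identity gives $\beta\le1-\pi_0$. This is the argument behind the uncertainty principle of Donoho and Stark [7]. Hence $\pi_0\beta\le\beta(1-\beta)\le1/4$. If $p$ divides $N$, the indicator of the multiples of $p$ gives $\pi_0\beta=(p-1)/p^2$. This settles even $N$, and gives the lower bound $2N/9$ when $3$ divides $N$.

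Now let $N$ be odd and suppose $\pi_0\beta>2/9$. Then $\beta(1-\beta)>2/9$, so $\beta>1/3$. Let $p_1=|c_j|\ge p_2=|c_{j'}|$ be the two largest moduli. Since $u$ has a zero, $p_1\le1/2$. Thus $1/3<\beta\le p_1\le1/2$, and $\pi_0>4/9$.

The character $\chi_{j'}/\chi_j$ is uniformly distributed on the $d$th roots of unity, for some odd $d\ge3$. On the zeros of $u$ it takes $n>4d/9$ distinct values. We have $(n-1)/d\ge1/3$: this is immediate for $d\ge9$, and for $d=3,5,7$ it follows from $n\ge2,3,4$. So these values do not fit in an open arc of length $2\pi/3$.

Consequently, at some zero of $u$ the angle between $c_j\chi_j$ and $-c_{j'}\chi_{j'}$ is at least $\pi/3$. The remaining terms cancel these two at that point, so
$$p_1^2+p_2^2-p_1p_2\le(1-p_1-p_2)^2.$$
Equivalently, $p_2\le(1-2p_1)/(2-3p_1)$. It follows that
$$\beta-\frac13\le p_1^2+p_2(1-p_1)-\frac13\le\frac{(1-3p_1)(3p_1^2-3p_1+1)}{3(2-3p_1)}<0,$$
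a contradiction. □

## B Proof of Lemma 3.3

For part 1, $\|Y\|^2/b$ is a combination of mean-one exponential variables $T_i$, with nonnegative weights of sum at most one. Since $E\exp(T_i/2)=2$, convexity gives the first claim. The second follows from
$$\exp\big(E\max_i\|Y_i\|^2/(2b)\big)\le\sum_iE\exp\big(\|Y_i\|^2/(2b)\big)\le2n.$$

For part 2 we count dimensions in a tensor power, a device used for example by Barvinok [8]. For an integer $p\ge1$, let $\Pi$ be the orthogonal projection onto the span of the tensors $g(\lambda)^{\otimes p}$. This span consists of symmetric tensors. It is contained in the span of the coefficients of a polynomial of degree at most $p\Delta$ in $N$ variables, so its dimension is at most $(p\Delta+1)^N$.

We have
$$|\langle g(\lambda),\xi\rangle|^p=|\langle g(\lambda)^{\otimes p},\Pi\xi^{\otimes p}\rangle|\le\|g(\lambda)\|^p\,\|\Pi\xi^{\otimes p}\|.$$
By Wick's formula, $E|\langle T,\xi^{\otimes p}\rangle|^2=p!$ for every symmetric tensor $T$ of unit norm. Hence $E\eta^{2p}\le p!\,(p\Delta+1)^N$, and so
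$$E\eta^2\le p\,(2p\Delta)^{N/p}.$$
Take $p=\lceil\log(2\Delta)\rceil$. Then $p^{1/p}$ and $(2\Delta)^{1/p}$ are both at most $\exp(1)$, which completes the proof. □
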